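\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{threeparttable}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\supp}{supp}

\title{Deterministic Polynomial Algorithms for Partial Inverse Min-Max Basis Problem and Girth in Proper Minor-Closed Classes of Binary Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a weighted matroid and an independent set $F$, the partial inverse min-max basis problem asks for a cheapest change of the weights after which some min-max basis contains $F$. We study this problem under the weighted sum Hamming distance, on a fixed minor-closed class of matroids given by matrices over a fixed finite field of characteristic $p$. The problem is NP-hard if the class contains all $GF(p)$-representable matroids. For every other class, we give a deterministic strongly polynomial algorithm, whose exponent depends on the class. Its main part finds a minimum cost circuit or cocircuit. This proves the conjecture of Geelen, Gerards and Whittle that girth is computable in polynomial time in every proper minor-closed class of binary matroids.
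\end{abstract}

\section{Introduction}

A partial inverse combinatorial optimization problem starts from a part of a solution, and asks how cheaply the data can be modified so that this part extends to an optimal solution. Under the weighted sum Hamming distance, each modified entry is charged a fixed cost, whatever the size of the modification. Spanning trees, and more generally matroid bases \cite{ZLLD}, are among the most studied underlying problems.

The partial inverse min-max spanning tree problem was solved under the $l_1$-norm by Tayyebi and Sepasian \cite{TS}. Dong, Li and Kong \cite{DLK} recently solved it under the weighted sum Hamming distance, by computing a minimum cut for each of a few thresholds. It is natural to ask how far this tractability reaches. The underlying problem in this paper is the min-max basis problem of a matroid, and we abbreviate its partial inverse problem as PInvMMB$_{WSH}$. The threshold argument of \cite{DLK} carries over, with cocircuits in place of cuts. However, a minimum cocircuit of a represented matroid is a minimum weight word of a linear code. Finding one is NP-hard over $GF(2)$ \cite{Vardy}, and over every fixed finite field \cite{CW}.

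The \emph{girth} and \emph{cogirth} of a matroid are the least sizes of a circuit and a cocircuit. Geelen, Gerards and Whittle \cite{GGW} conjectured that girth is computable in polynomial time in every proper minor-closed class of binary matroids (see also \cite[Conjecture 1.3]{GK}). Geelen and Kapadia \cite{GK} gave randomized algorithms for the girth and cogirth of low-rank perturbations of graphic matroids. They named two obstacles that remain: matroids of low connectivity, and the use of randomness. Cong, Xu and Zhao \cite{CXZ} gave a deterministic algorithm for the cogirth of such perturbations. For regular matroids, near-minimum circuits have been counted \cite{GV} and enumerated by random deletion \cite{CCZ}.

In this paper, we prove the conjecture with a deterministic algorithm. The algorithm allows arbitrary positive costs, and works over any fixed finite field provided that some projective geometry over its prime field is excluded as a minor. As a result, we classify the complexity of PInvMMB$_{WSH}$ on all minor-closed classes over a finite field. Table \ref{TABLE} shows the binary case.

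\begin{table}[htbp]
\centering
\begin{threeparttable}
\caption{Complexities on classes of binary matroids, where P stands for deterministic polynomial time}\label{TABLE}
\begin{tabular}{lccc}
\hline
 & graphic & proper minor-closed & all binary\\
\hline
Girth, cogirth & P (classical) & P$^\sharp$ & NP-hard \cite{Vardy}\\
PInvMMB$_{WSH}$ & P \cite{DLK} & P$^\sharp$ & NP-hard$^\sharp$\\
\hline
\end{tabular}
\begin{tablenotes}
\item[$^\sharp$] Proved below.
\end{tablenotes}
\end{threeparttable}
\end{table}

The proof does not use the matroid minors structure theorem. The excluded minor enters only through the Growth Rate Theorem \cite{GKW}. The idea of reading that theorem as a bound on a shatter function is due to Davies, Hatzel, Knauer, McCarty and Ueckerdt \cite{DHKMU}. We also borrow Karger's use of tree packings \cite{Karger}, and the scheme of Fenner, Gurjar and Thierauf \cite{FGT} that doubles the girth in successive rounds. Each such round costs a polynomial factor, so doubling does not give polynomial time. Our main tool, Theorem \ref{thm:witness}, lets one round multiply a polylogarithmic minimum distance by a fixed power of $\log n$. A constant number of rounds then suffices.

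The paper is organized as follows. Section \ref{Sec:PR} defines the problem and derives three consequences of the Growth Rate Theorem. Section \ref{WIT} proves Theorem \ref{thm:witness}. Section \ref{ALG} solves a restricted version of the cocircuit problem, then the general version, and then PInvMMB$_{WSH}$. Section \ref{CON} concludes.

\section{Preliminary}\label{Sec:PR}

In this section, we define PInvMMB$_{WSH}$, characterize its feasible solutions, and collect the facts about codes that we need. For a weight function $w$, let $w(F)=\max_{e\in F}w(e)$. A \emph{min-max basis} is a basis $B$ minimizing $w(B)$.

\begin{definition}
Given a matroid $M$ on $E$, a nonempty independent set $F$, weights $w$, positive costs $c$, and non-negative bounds $l$ and $u$, \textbf{PInvMMB$_{WSH}$} asks for weights $w^*$ such that
\begin{enumerate}[(1)]
\item some min-max basis for $w^*$ contains $F$;
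\item $w(e)-l(e)\le w^*(e)\le w(e)+u(e)$ for all $e\in E$;
\item subject to (1) and (2), the total cost of the elements with $w^*(e)\ne w(e)$ is minimum.
\end{enumerate}
\end{definition}

The criterion for graphs used in \cite{DLK} holds for all matroids.

\begin{theorem}\label{thm:feasible}
Some min-max basis for $w$ contains $F$ if and only if $\{e: w(e)<w(F)\}$ is not spanning.
\end{theorem}

\begin{proof}
The min-max value is the least $b$ for which $\{e:w(e)\le b\}$ is spanning. The stated condition says that $b\ge w(F)$. If it holds, $F$ extends to a basis inside $\{e:w(e)\le b\}$. If it fails, no basis containing $F$ is optimal.
\end{proof}

Fix a finite field $\FF$ of order $q$ and characteristic $p$, and an integer $t\ge3$. A \emph{code} is a subspace $K\subseteq\FF^E$, and its matroid is the column matroid of a matrix with row space $K$. The \emph{weight} of a vector $y$ is $|y|=|\supp y|$. The \emph{distance} of $K$ is the least weight of a nonzero codeword, or $\infty$ if $K=0$. The cocircuits are the minimal supports of nonzero codewords. We write
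\[
K[U]=\{y\in K:\supp y\subseteq U\},
\]
and $K|_A$ for the code of restrictions of codewords to $A$.

Call $K$ \emph{admissible} if its matroid has no $PG(t-1,p)$-minor. Admissibility is preserved by passing to $K[U]$ or $K|_A$, and by repeating coordinates. All constants may depend on $\FF$ and $t$. Logarithms are binary. The integer $n$ is an upper bound on $|E|$ and is assumed sufficiently large; smaller instances are solved by exhaustive search.

We use the following published results.
\begin{enumerate}[(F1)]
\item \emph{Growth Rate Theorem} \cite{GKW}. Suppose that a minor-closed class omits some simple rank-2 matroid and, for every prime power $q'$, some $GF(q')$-representable matroid. Then its simple members of rank $r$ have $O(r^2)$ elements.
\item \emph{Sauer--Shelah--Pajor lemma} \cite{Pajor}. A finite set family has at most as many members as there are sets shattered by it. Here $S$ is \emph{shattered} if every subset of $S$ is the intersection of $S$ with a member.
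\item \emph{Matroid union} \cite[Chapter 42]{Schrijver}. A matroid has $\ell$ disjoint bases if and only if $|U|\ge\ell\,(r(E)-r(E\setminus U))$ for all $U\subseteq E$. One can find $\ell$ disjoint independent sets of maximum total size in polynomial time.
\item \emph{Margulis--Gabber--Galil expanders} \cite[Section 8]{HLW}. For every $P$, there is an explicit $8$-regular multigraph on $\mathbb Z_P^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.
\end{enumerate}

Fact (F1) applies both to the matroids of admissible codes and to their duals. Indeed, both classes omit $U_{2,q+2}$, and they omit $PG(2,q')$ unless $q'$ is a power of $p$. They also omit $PG(t-1,p)$ and its dual, respectively, which are representable over every field of characteristic $p$. Let $\kappa_0$ be an integer such that simple rank-$r$ members of both classes have at most $\kappa_0r^2$ elements. A matrix representing a rank-$r$ member then has at most $q\kappa_0r^2+1$ distinct columns.

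The first lemma is a weighted form of the argument in \cite{DHKMU}.

\begin{lemma}\label{lem:light}
There is a constant $\kappa_1$ with the following property. Let $K$ be admissible, let $\mu$ be a non-negative measure on $E$ with $\mu(E)\le1$, and let $0<\varepsilon\le1$. If $\dim K>\kappa_1\varepsilon^{-3}$, then $\mu(\supp x)<\varepsilon$ for some nonzero $x\in K$. In particular, if $K$ has distance at least $d$ and $\alpha\ge1$, then
\begin{equation}\label{eq:dim}
\dim K[U]\le\kappa_1\alpha^3\qquad\text{whenever }|U|\le\alpha d.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\mu(E)=1$. Put $m=\lceil a\varepsilon^{-3/2}\rceil$ and $k=q\kappa_0m^2+m+2$. Choose the constant $a$ so that $k^2\exp(-\varepsilon m)<1$ for all $\varepsilon\in(0,1]$, and then $\kappa_1$ so that $k\le\kappa_1\varepsilon^{-3}$.

Take $k$ rows of a generator matrix $[I\mid A]$ of $K$, where $I$ is indexed by a basis $B$. If the conclusion fails, any two of them differ on a set of measure at least $\varepsilon$. Sampling $m$ coordinates from $\mu$ shows that the $k$ rows have distinct restrictions to some set $S$ with $|S|\le m$.

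The dual matroid is represented by $[-A^{T}\mid I]$. Contracting $E\setminus(B\cup S)$ in it leaves rank at most $m$. Hence the rows of $A$ have at most $q\kappa_0m^2+1$ restrictions to $S\setminus B$. At least $k-m$ of our rows vanish on $S\cap B$, so two of them agree on $S$, a contradiction.

For (\ref{eq:dim}), apply this to $K[U]$, with $\varepsilon=1/\alpha$ and measure $1/(\alpha d)$ on each element of $U$.
\end{proof}

The next proof uses Assouad's duality for shattered sets \cite{Assouad}.

\begin{lemma}\label{lem:trace}
There is a constant $\kappa_2$ with the following property. If $K$ is admissible with distance at least $d$, $\alpha\ge1$ and $A\subseteq E$, then the codewords of weight at most $\alpha d$ have at most $(q|A|+1)^{\kappa_2\alpha^7}$ distinct restrictions to $A$.
\end{lemma}

\begin{proof}
Encode each such codeword $y$ by the set $\{(e,y(e)):e\in A\}\subseteq A\times\FF$. Suppose that $2^j$ pairs are shattered, where $j\ge1$, and label them by the binary strings of length $j$. Choose $y_a$, for $1\le a\le j$, containing exactly the pairs whose $a$th bit is $1$. Let $U$ be the union of their supports. By (\ref{eq:dim}), $k=\dim K[U]\le\kappa_1(j\alpha)^3$.

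The label of a pair $(e,\xi)$ is determined by $\xi$ and by column $e$ of a generator matrix of $K[U]$. Therefore $2^j\le q(q\kappa_0k^2+1)=O(j^6\alpha^6)$, which gives $2^j=O(\alpha^7)$. Thus all shattered sets have size $O(\alpha^7)$, and (F2) completes the proof.
\end{proof}

\begin{lemma}\label{lem:bases}
There is a constant $\kappa_3$ such that the matroid of an admissible code with distance at least $d$ has $\lfloor d/(\kappa_3\log n)\rfloor$ disjoint bases.
\end{lemma}

\begin{proof}
Let $U\subseteq E$ with $K[U]\ne0$. By Lemma \ref{lem:trace}, $K[U]$ has $n^{O(1)}$ nonzero codewords of weight at most $2d$. A random choice shows that some set of $O(|U|\log n/d)$ coordinates meets all their supports. The codewords vanishing on this set form an admissible code with distance at least $2d$. Repeat with $2d,4d,\dots$ until only the zero codeword remains. Summing the geometric series gives $\dim K[U]\le\kappa_3|U|\log n/d$. Since $\dim K[U]=r(E)-r(E\setminus U)$, the lemma follows from (F3).
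\end{proof}

\section{Witness sets of light codewords}\label{WIT}

To multiply the distance of a code by $L$, we must set to zero a coordinate in every nonzero codeword of weight at most $Ld$. When $L$ is unbounded, there may be superpolynomially many such codewords. In this section, we show that it suffices to meet polynomially many sets of size $\Omega(d)$. From now on,
\[
L=(\log n)^{1/30}.
\]

\begin{theorem}\label{thm:witness}
There are constants $C$ and $0<\delta<1$ with the following property. Let $K$ be admissible with distance at least $d$, where $0<d\le\log^5n$. Then there is a family of at most $n^C$ subsets of $E$, each of size at least $\delta d$, such that the support of every nonzero codeword of weight at most $Ld$ contains one of them.
\end{theorem}

We call these subsets \emph{witness sets}. Our algorithms only need their existence.

Fix an integer $j$ such that $s=2^j-1$ exceeds $\kappa_0\kappa_1^2(12j)^6$, and put
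\[
\delta=\frac1{4j},\qquad \tau=\frac1{\log n},\qquad Q=2^{(\log n)^{1/3}}.
\]
Since $L^7\log\log n=o(\log Q)$, Lemma \ref{lem:trace} gives the following fact, which applies to every set of size $O(Ld)$.
\begin{enumerate}
\item[$(*)$] On any set of at most $\log^6n$ coordinates, the codewords of weight at most $2Ld$ have at most $Q$ distinct restrictions.
\end{enumerate}

Let $Y$ be a nonempty set of nonzero codewords of weight at most $Ld$. The \emph{mass} of $Y'\subseteq Y$ is $|Y'|/|Y|$. We will replace the members of $Y$ by lighter and lighter vectors, while keeping these vectors in few cosets of $K$.

\begin{definition}
A vector $g\in\FF^E$ is a \textbf{$D$-piece} of $y$ if
\[
|g|\le D,\qquad |\supp g\cap\supp y|\ge\delta d,\qquad |\supp g\setminus\supp y|\le3\delta d.
\]
\end{definition}

\begin{lemma}\label{lem:halve}
Let $D\le Ld$ and $N\ge n^{s+1}$. Let $Y'\subseteq Y$ have mass at least $\tau$. Suppose that each $y\in Y'$ has a $D$-piece $g(y)$, and that these pieces lie in at most $N$ cosets of $K$. Then one of the following holds.
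\begin{enumerate}[(a)]
\item Some set of size at least $\delta d$ lies in the supports of members of $Y'$ of total mass at least $\tau/(4QNn^s)$.
\item Some coset of $K$ contains $(D/2)$-pieces of members of $Y'$ of total mass at least $\tau/(8jQ^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $Y'$ into \emph{fibers} according to the coset of $g(y)$. Discard the fibers of mass less than $\tau/(2N)$. The remaining set $Y''$ has mass at least $\tau/2$. A \emph{random pair} $(y,y')$ consists of a uniform $y\in Y''$ and a uniform member $y'$ of its fiber. Note that $g(y)-g(y')$ is a codeword of weight at most $2D$.

Call a coordinate \emph{frequent} in a fiber if it lies in $\supp g(y')$ for more than a $1/(2js)$ fraction of the members $y'$ of that fiber. Each fiber has at most $2jsD$ frequent coordinates. Let $A(y)$ consist of the coordinates of $\supp g(y)$ that are not frequent in the fiber of $y$. For $B\subseteq E$, put $\pi(B)=\Pr[B\subseteq A(y)]$. If $\pi(B)>0$, put
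\[
\Gamma(B)=\Big\{e:\ \Pr\big[e\in\supp g(y)\cup\supp g(y')\ \big|\ B\subseteq A(y)\big]>\frac1{2js}\Big\}.
\]
Then $|\Gamma(B)|\le4jsD$. Call a set $S$ of size $s$ \emph{free} if $\pi(S)\ge n^{-s-1}$ and $\Gamma(B)\cap S\subseteq B$ for every $B\subseteq S$.

\medskip
Firstly, we show that (a) holds if there is no free set. Call $y\in Y''$ \emph{typical} if every $s$-subset $S$ of $A(y)$ has $\pi(S)\ge n^{-s-1}$. By a union bound, a random $y\in Y''$ fails to be typical with probability at most $1/n$. So the typical members have mass at least $\tau/4$.

Let $f(r)$ be the number of $r$-sets contained in $A(y)$ for some typical $y$. For $r<s$ we have $f(r)\le n^{s-1}$. For $r\ge s$, such a set contains an $s$-set that is not free. It therefore has an element $e\in\Gamma(B)$, where $B$ consists of fewer than $s$ of its other elements. Hence
\[
f(r)\le f(r-1)\cdot r^s\cdot4jsD .
\]
As $D\le\log^6n$ and $\log Q=(\log n)^{1/3}$, we obtain $\sum_{r\le\log Q}f(r)\le n^s$.

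Now consider the sets $A(y)$ for the typical members of one fiber. Their pieces differ from a fixed vector by codewords of weight at most $2Ld$, and they have the same frequent coordinates. A set shattered by this family lies in one of its members. By $(*)$, it has size at most $\log Q$. By (F2), the family has at most $n^s$ distinct members.

Adding back the frequent coordinates, we get at most $Nn^s$ sets, each of size at most $(2js+1)D$, such that every typical $y$ has $\supp g(y)$ inside one of them. The intersection of that set with $\supp y$ has size at least $\delta d$. By $(*)$, each of the sets has at most $Q$ such intersections. This proves (a).

\medskip
Next, we show that (b) holds if there is a free set $S$. Label its elements by the nonzero binary strings of length $j$, and let $B_a$ consist of those whose $a$th bit is $1$. Independently for $a=1,\dots,j$, draw a random pair $(y_a,y_a')$ conditioned on $B_a\subseteq A(y_a)$. The condition involves only $y_a$, so $y_a'$ is still uniform in the fiber of $y_a$. Write
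\[
g_a=g(y_a),\qquad g'_a=g(y'_a),\qquad z_a=g_a-g'_a\in K.
\]
An element of $B_a$ lies in $\supp g_a$, and it lies in $\supp g'_a$ with probability at most $1/(2js)$. An element of $S\setminus B_a$ is outside $\Gamma(B_a)$, so it lies in $\supp z_a$ with probability at most $1/(2js)$. Thus, with probability at least $1/2$,
\begin{equation}\label{eq:pattern}
\supp z_a\cap S=B_a\qquad\text{for all }a.
\end{equation}

Suppose that (\ref{eq:pattern}) holds, and let $U=\bigcup_a\supp z_a$. Parallel elements lie in the same supports, so the elements of $S$ are pairwise nonparallel nonloops in the matroid of $K[U]$. Hence $\kappa_0(\dim K[U])^2\ge s$, and $\dim K[U]>\kappa_1(12j)^3$.

Let $Z$ be the union of all the sets $\supp g_a\setminus\supp y_a$ and $\supp g'_a\setminus\supp y'_a$. We have $|U|\le2jD$ and $|Z|\le6j\delta d$. Apply Lemma \ref{lem:light} to $K[U]$ with
\[
\varepsilon=\frac1{12j},\qquad \mu=\frac{\mathbf 1_U}{4jD}+\frac{\mathbf 1_Z}{12j\delta d}.
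\]
We obtain a codeword $x\in K[U]$, chosen by any fixed rule, such that
\begin{equation}\label{eq:x}
d\le|x|\le D/3,\qquad |\supp x\cap Z|\le\delta d .
\end{equation}
One of the following two cases occurs for some index $a$.
\begin{itemize}
\item \emph{Case 1:} $|\supp x\cap\supp g'_a|\ge2\delta d$. Let $v$ equal $x$ on $\supp g'_a$ and zero elsewhere. By (\ref{eq:x}), at most $\delta d$ elements of $\supp v$ are outside $\supp y'_a$. So $v$ is a $(D/2)$-piece of $y'_a$.
\item \emph{Case 2:} $|\supp x\cap\supp g'_a|<2\delta d$ and $|\supp x\cap\supp z_a|\ge d/j=4\delta d$. Let $v$ equal $x$ on $\supp z_a$ and zero elsewhere. The elements of $\supp v\setminus\supp y_a$ lie in $\supp g'_a\cup Z$, so there are at most $3\delta d$ of them. So $v$ is a $(D/2)$-piece of $y_a$.
\end{itemize}
Fix a case and an index $a$ that occur together with probability at least $1/(4j)$. Since $x\in K$, the coset of $v$ is determined by $x-v$.

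In Case 1, fix all the random codewords except $y'_a$, so that the conditional probability remains at least $1/(4j)$. Let $O$ be the union of the supports of the $2j-1$ fixed pieces. Then $x-v$ is supported in $O$, and it is determined by $x|_O$ and $g'_a|_O=g_a|_O-z_a|_O$. By $(*)$, it takes at most $Q^2$ values. Thus one coset contains $(D/2)$-pieces of at least a $1/(4jQ^2)$ fraction of a fiber. That fiber has mass at least $\tau/(2N)$, which proves (b).

In Case 2, fix all the pairs except $(y_a,y'_a)$ in the same way, and let $O=\bigcup_{b\ne a}\supp z_b$. Then $x-v$ is supported in $O$, and it is determined by $x|_O$ and $z_a|_O$. So one coset contains a $(D/2)$-piece of $y_a$ with probability at least $1/(4jQ^2)$. Here $y_a$ is uniform in a set of mass at least
\[
\pi(B_a)\,\tau/2\ \ge\ n^{-s-1}\tau/2\ \ge\ \tau/(2N),
\]
and (b) follows again.
\end{proof}

The point of outcome (b) is that halving the pieces multiplies the number of cosets by only $8jQ^2/\tau$. We can afford this $O(\log\log n)$ times.

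\begin{proof}[Proof of Theorem \ref{thm:witness}]
We claim that for every $Y$ as above, some set of size at least $\delta d$ lies in the supports of at least $n^{-2s-3}|Y|$ members. Suppose not. For $0\le i\le m=\lceil\log(L/\delta)\rceil+1$, put
\[
D_i=Ld/2^i,\qquad N_i=n^{s+1}(8jQ^2/\tau)^i .
\]
Since $m=O(\log\log n)$, we have $N_i\le n^{s+2}$. Therefore outcome (a) of Lemma \ref{lem:halve} cannot occur with $N=N_i$.

We construct sets $Y_i\subseteq Y$ of mass at least $1-i\tau$, whose members have $D_i$-pieces in at most $N_i$ cosets. Take $Y_0=Y$, with each codeword as its own piece. Given $Y_i$, apply Lemma \ref{lem:halve}, and move the members covered by outcome (b) into $Y_{i+1}$. Repeat on the rest of $Y_i$ until its mass is below $\tau$. Each application moves mass at least $1/N_{i+1}$, so at most $N_{i+1}$ cosets are used. Finally, $Y_m$ is nonempty. But $D_m<\delta d$, so no $D_m$-piece exists. This contradiction proves the claim.

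Start with all nonzero codewords of weight at most $Ld$. Repeatedly select a set given by the claim, and remove the codewords whose supports contain it. There are at most $q^n$ codewords, so at most $n^{2s+5}$ sets are selected.
\end{proof}

\section{Algorithms for minimum cocircuits and PInvMMB$_{WSH}$}\label{ALG}

Theorem \ref{thm:witness} requires $d$ to be polylogarithmic. We therefore begin with a restricted version of the minimum cocircuit problem, and then reduce the general problem to polynomially many restricted instances.

\subsection{Restricted version of the minimum cocircuit problem}

\begin{definition}
Fix a constant $\alpha\ge1$. Given an admissible code $K$ and a number $d$ with $1\le d\le\log^3n$, such that $K$ has distance at least $d$, the \textbf{restricted version} asks for all codewords of weight at most $\alpha d$.
\end{definition}

In this subsection, constants may also depend on $\alpha$. Put $\beta=\lceil\kappa_1(\alpha+1)^3\rceil+1$. The next lemma separates a wanted codeword from the rest of the code.

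\begin{lemma}\label{lem:closure}
The support of every codeword of weight at most $\alpha d$ lies in a set $X$ such that $|X|\le(\alpha+1)d$, $\dim K[X]\le\beta$, and $K|_{E\setminus X}$ has distance at least $d/\beta$.
\end{lemma}

\begin{proof}
Start with the support as $X$. While some codeword has at least one but fewer than $d/\beta$ nonzero coordinates outside $X$, add these coordinates to $X$. Each step increases $\dim K[X]$. Through the first $\beta$ steps we have $|X|\le(\alpha+1)d$, so $\dim K[X]<\beta$ by (\ref{eq:dim}). Hence the process stops in fewer than $\beta$ steps.
\end{proof}

We need a set that avoids the unknown $X$ and meets the unknown witness sets. The following construction uses the standard estimates for expander walks \cite{AFWZ}.

\begin{lemma}\label{lem:hit}
Fix constants $C$ and $0<\gamma\le1$. Given $1\le b\le n$, one can construct in polynomial time a family $\mathcal R$ of subsets of $E$ with the following property. For every $X$ with $|X|\le b$, and every family of at most $n^C$ subsets of $E\setminus X$ of size at least $\gamma b$, some $R\in\mathcal R$ avoids $X$ and meets all these subsets.
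\end{lemma}

\begin{proof}
Take a prime $P$ with $4n<P\le8n$, and regard $E$ as a subset of $\mathbb Z_P$. Choose $H\subseteq\mathbb Z_P$ of density $\rho\in[1/(8b),1/(4b)]$. For $\omega\in\mathbb Z_P^2$, let $R_\omega=\{e:\omega_1e+\omega_2\in H\}$. For uniform $\omega$, the elements enter $R_\omega$ pairwise independently with probability $\rho$.

The set $\Omega$ of those $\omega$ for which $R_\omega$ avoids $X$ has density $\theta\ge3/4$. Shrink each given subset $T$ to size $\lceil\gamma b\rceil\le2b$. The probability that $R_\omega$ avoids $X$ and meets $T$ exactly once is at least $|T|\rho(1-3b\rho)\ge\gamma/32$. So the set $\Omega_T$ of those $\omega$ for which $R_\omega$ avoids $X\cup T$ has density at most $\theta-\gamma/32$.

By (F4), a fixed even power of the expander on $\mathbb Z_P^2$ has constant degree, and its transition matrix has all nontrivial eigenvalues in $[0,\gamma/64]$. The principal submatrix on a set of density $\eta>0$ is positive semidefinite. Its norm is at most $\eta+\gamma/64$, and its Rayleigh quotient at the all-ones vector is at least $\eta$. Thus an $m$-step walk from a uniform vertex stays in that set with probability at most $\eta(\eta+\gamma/64)^m$, and, by Jensen's inequality, at least $\eta^{m+1}$.

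Conditioned on staying in $\Omega$, the walk therefore stays in $\Omega_T$ with probability at most $(1-\gamma/64)^m$. This is less than $n^{-C}$ for a suitable $m=O(\log n)$. So some walk stays in $\Omega$ and in no $\Omega_T$. Let $\mathcal R$ consist of the unions of the sets $R_\omega$ along each of the polynomially many $m$-step walks.
\end{proof}

\begin{algorithm}[htbp]
\caption{Algorithm for the restricted version.}\label{alg:res}
\begin{algorithmic}[1]
\REQUIRE An instance $(K,d)$ of the restricted version with constant $\alpha$.
\ENSURE All codewords of weight at most $\alpha d$.
\STATE Set $b\gets(\alpha+1)d$ and $\ell\gets2\lceil b\rceil+1$;
\STATE Construct $\mathcal R$ by Lemma \ref{lem:hit}, with $C$ from Theorem \ref{thm:witness} and $\gamma=\delta/(\beta(\alpha+1))$;
\FORALL{$(R_1,\dots,R_{60})\in\mathcal R^{60}$}
\STATE Set $R\gets R_1\cup\dots\cup R_{60}$;
\STATE Find disjoint independent sets $I_1,\dots,I_\ell$ of maximum total size in the matroid of $K[E\setminus R]$;
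\STATE Enumerate each code $K[E\setminus(R\cup I_a)]$ that has dimension at most $2\beta$;
\ENDFOR
\RETURN the enumerated codewords of weight at most $\alpha d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:res}
Algorithm \ref{alg:res} solves the restricted version in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $x$ be a codeword of weight at most $\alpha d$, and let $X$ be given by Lemma \ref{lem:closure}.

Firstly, we find a good tuple. The code $K_0=K|_{E\setminus X}$ has distance at least $d/\beta$. Suppose that $i<60$ and that a code $K_i$ on $E\setminus X$ is admissible with distance at least $d_i=L^id/\beta$. Since $d_i\le\log^5n$, Theorem \ref{thm:witness} gives it at most $n^C$ witness sets, each of size at least $\delta d_i\ge\gamma b$. Some $R_{i+1}\in\mathcal R$ avoids $X$ and meets all of them. The codewords of $K_i$ vanishing on $R_{i+1}$ form an admissible code $K_{i+1}$ with distance at least $Ld_i$. Hence $K_{60}$ has distance at least $(d/\beta)\log^2n$. By Lemma \ref{lem:bases}, its matroid has $\ell$ disjoint bases.

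Next, we show that this tuple reveals $x$. Let $r=\dim K[E\setminus R]$. The code $K_{60}$ is the restriction of $K[E\setminus R]$ to $E\setminus X$, and the kernel of this restriction is $K[X]$. So the $\ell$ bases above are independent sets of size at least $r-\beta$ in the matroid of Line 5. It follows that
\[
\sum_{a=1}^{\ell}(r-|I_a|)\le\ell\beta .
\]
Fewer than $\ell/2$ of the sets $I_a$ have $r-|I_a|>2\beta$, and at most $b<\ell/2$ of them meet $X$. For any other $I_a$, the code in Line 6 has dimension at most $2\beta$ and contains $x$.

Finally, there are polynomially many tuples, and each enumerated code has at most $q^{2\beta}$ words. So the running time is polynomial.
\end{proof}

\subsection{Algorithm for the minimum cocircuit problem}

When $d$ is large, we distribute the coordinates among many codes of small distance. Algorithm \ref{alg:res} itself finds the codewords that are still too light in each of them.

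For a non-negative integer function $\nu$ on $E$, let $K^\nu$ be the code obtained by repeating each coordinate $e$ exactly $\nu(e)$ times. If $\nu$ is positive on a basis, we identify the words of $K^\nu$ with those of $K$. Fix an even integer $h=\Theta(\log n)$ such that
\begin{equation}\label{eq:h}
h\ge\kappa_3\log n,\qquad (\mathrm e/2)^{h/2}>n\,(qn^2+1)^{128\kappa_2}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Algorithm for an arbitrary distance.}\label{alg:gen}
\begin{algorithmic}[1]
\REQUIRE An admissible code $K$ with distance at least $d$, where $1\le d\le n$.
\ENSURE All codewords of weight at most $2d$.
\STATE If $d\le\log^3n$, return the output of Algorithm \ref{alg:res} on $(K,d)$ with $\alpha=2$;
\STATE Set $m\gets\lfloor d/h\rfloor$, find disjoint bases $B_1,\dots,B_m$, and set $\nu_a\gets h\mathbf 1_{B_a}$;
\FOR{$i\gets0$ \TO $h-1$}
\STATE For each $a$, let $Y_a$ be the nonzero output of Algorithm \ref{alg:res} on $(K^{\nu_a},\,h+ih/2)$ with $\alpha=2$;
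\STATE Partition $E$ into $E_1,\dots,E_m$ with $|\supp y\cap E_a|\ge h/2$ for all $a$ and $y\in Y_a$;
\STATE Set $\nu_a\gets\nu_a+\mathbf 1_{E_a}$ for each $a$;
\ENDFOR
\STATE For each $a$, run Algorithm \ref{alg:res} on $(K^{\nu_a},\,h+h^2/2)$ with $\alpha=16$;
\RETURN the codewords so found that have weight at most $2d$ in $K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Algorithm \ref{alg:gen} is correct and runs in deterministic polynomial time.
\end{theorem}

\begin{proof}
Assume $d>\log^3n$. The bases in Line 2 exist by Lemma \ref{lem:bases} and are found by (F3). Throughout, $\sum_a\nu_a(e)\le2h$ for every $e$. So each $K^{\nu_a}$ has length at most $n^2$, and we call Algorithm \ref{alg:res} with $n^2$ in place of $n$.

We show by induction that after $i$ iterations every $K^{\nu_a}$ has distance at least $d_i=h+ih/2$. As $d_i=O(\log^2n)$, this makes all the calls valid. It holds for $i=0$, because a basis meets the support of every nonzero codeword.

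Suppose that it holds for $i$. By Lemma \ref{lem:trace}, $|Y_a|\le(qn^2+1)^{128\kappa_2}$. Assign each element independently to a uniformly random part, and put
\[
\Phi=\sum_{a=1}^m\sum_{y\in Y_a}2^{\,h/2-|\supp y\cap E_a|}.
\]
Each term has expectation at most $2^{h/2}(1-1/(2m))^d\le(2/\mathrm e)^{h/2}$. By (\ref{eq:h}), $\Phi$ has expectation less than $1$. Its conditional expectations are explicit rational numbers. Assigning the elements one at a time without increasing them gives, in polynomial time, a partition with $\Phi<1$, as Line 5 requires. Each word of $Y_a$ now gains weight at least $h/2$. Every other nonzero word already had weight greater than $2d_i\ge d_{i+1}$. This completes the induction.

Finally, let $|x|\le2d$. The weights of $x$ in the final codes $K^{\nu_a}$ sum to at most $4hd$. Since $m\ge d/(2h)$, one of them is at most $8h^2\le16d_h$. So Line 8 finds $x$.
\end{proof}

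\begin{theorem}\label{thm:main}
Let $\FF$ be a finite field of characteristic $p$. Let $\mathcal M$ be a minor-closed class of $\FF$-representable matroids that does not contain all $GF(p)$-representable matroids. There is a deterministic strongly polynomial algorithm which, given a matrix over $\FF$ representing a member of $\mathcal M$ and positive costs $c$, finds a minimum cost cocircuit and a minimum cost circuit, whenever these exist.
\end{theorem}

\begin{proof}
Every $GF(p)$-representable matroid is a minor of a projective geometry over $GF(p)$. So $\mathcal M$ omits some $PG(t-1,p)$, and the row space $K$ of the input is admissible. The class of duals satisfies the same hypothesis, so it suffices to treat cocircuits. Assume $K\ne0$.

With unit costs, run Algorithm \ref{alg:gen} for $d=1,2,4,\dots$ until it finds a nonzero word. This determines the distance. One more run lists all words of weight at most twice the distance.

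For general costs, let $c^*$ be the largest number such that the elements of cost at least $c^*$ are spanning. Every cocircuit meets these elements, and some cocircuit avoids all elements of larger cost. Thus the optimal value satisfies $c^*\le opt\le nc^*$. Let $U=\{e:c(e)\le nc^*\}$, and repeat each coordinate $e\in U$ of $K[U]$ exactly $\lceil nc(e)/c^*\rceil\le n^2$ times. In the new code, every nonzero word has weight at least $n\cdot opt/c^*$. An optimal word has weight at most $n\cdot opt/c^*+n\le2n\cdot opt/c^*$, so it is listed. We return the support of the cheapest nonzero listed word, which is minimal because the costs are positive. The costs are used only in polynomially many additions and comparisons.
\end{proof}

Taking $\FF=GF(2)$ proves the conjecture of Geelen, Gerards and Whittle.

\begin{cor}
For every proper minor-closed class of binary matroids, the girth of a member given by a binary matrix is computable in deterministic polynomial time.
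\end{cor}

\subsection{Algorithm for PInvMMB$_{WSH}$}

We now follow the threshold argument of \cite{DLK}. Let $\underline w=\max_{e\in F}(w(e)-l(e))$, and define
\[
W_f=\{\underline w\}\cup\{w(e):e\in F,\ w(e)\ge\underline w\}.
\]
For $\lambda\in W_f$, put $E_\lambda=\{e\in E:w(e)<\lambda\}$ and $F_\lambda=\{e\in F:w(e)>\lambda\}$.

\begin{algorithm}[htbp]
\caption{Algorithm for PInvMMB$_{WSH}$.}\label{alg:inv}
\begin{algorithmic}[1]
\REQUIRE An instance $(M,F,w,c,l,u)$.
\ENSURE An optimal solution, or a report of infeasibility.
\FORALL{$\lambda\in W_f$}
\STATE If $E_\lambda$ is not spanning, set $C_\lambda\gets\emptyset$;
\STATE Otherwise, find a cheapest cocircuit $C_\lambda$ of $M|E_\lambda$ inside $\{e:w(e)+u(e)\ge\lambda\}$, and discard $\lambda$ if there is none;
\ENDFOR
\STATE If every $\lambda$ is discarded, report infeasibility and stop;
\STATE Choose $\lambda$ minimizing the total cost of $F_\lambda\cup C_\lambda$;
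\RETURN $w^*$, equal to $\lambda$ on $F_\lambda\cup C_\lambda$ and to $w$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dich}
Let $\FF$ be a finite field of characteristic $p$, and let $\mathcal M$ be a minor-closed class of $\FF$-representable matroids, given by matrices over $\FF$. If $\mathcal M$ contains all $GF(p)$-representable matroids, then PInvMMB$_{WSH}$ is NP-hard on $\mathcal M$. Otherwise, Algorithm \ref{alg:inv} solves it on $\mathcal M$ in deterministic strongly polynomial time.
\end{theorem}

\begin{proof}
Firstly, the output is feasible. It respects the bounds, since $\lambda\ge\underline w$ and by the choice of $C_\lambda$. Moreover $w^*(F)\le\lambda$, and $\{e:w^*(e)<\lambda\}=E_\lambda\setminus C_\lambda$ is not spanning. So Theorem \ref{thm:feasible} applies.

Next, let $w'$ be any feasible solution. Since $w'(F)\ge\underline w$, there is a largest $\lambda\in W_f$ with $\lambda\le w'(F)$. By maximality, every $e\in F_\lambda$ has $w(e)>w'(F)$, and hence is modified. The elements of $C'=\{e\in E_\lambda:w'(e)\ge\lambda\}$ are also modified, and they satisfy $w(e)+u(e)\ge\lambda$. By Theorem \ref{thm:feasible}, $E_\lambda\setminus C'$ is not spanning. So if $E_\lambda$ is spanning, $C'$ contains a cocircuit of $M|E_\lambda$. Thus $\lambda$ is not discarded, and $w'$ costs at least as much as $F_\lambda\cup C_\lambda$. Algorithm \ref{alg:inv} is therefore correct for every matroid.

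Line 3 is a minimum cocircuit problem in the minor of $M|E_\lambda$ obtained by contracting the elements with $w(e)+u(e)<\lambda$. Theorem \ref{thm:main} gives the claimed running time.

Finally, suppose that $\mathcal M$ contains all $GF(p)$-representable matroids. Given a nonzero code over $GF(p)$, add to its matroid an element $f$ parallel to a nonloop. Take $F=\{f\}$, $w(f)=1$, $w=0$ elsewhere, $l=0$ and $u=c=1$. Then $W_f=\{1\}$, and the optimal value is the distance of the code, which is NP-hard to compute \cite{Vardy,CW}.
\end{proof}

We illustrate Algorithm \ref{alg:inv} on the Fano matroid, in which $e_i$ is the binary expansion of $i$ for $1\le i\le7$. Let $F=\{e_7\}$, $w=(1,1,1,1,4,4,5)$, $c=(1,2,2,3,1,1,4)$, $l=2$ and $u=5$. Then $W_f=\{3,5\}$.
\begin{itemize}
\item For $\lambda=3$, we have $F_\lambda=\{e_7\}$ and may take $C_\lambda=\{e_4\}$, at total cost $7$.
\item For $\lambda=5$, we have $F_\lambda=\emptyset$ and $C_\lambda=\{e_1,e_3,e_5\}$, at total cost $4$.
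\end{itemize}
The output is $w^*=(5,1,5,1,5,4,5)$.

\section{Conclusion}\label{CON}

We have classified the partial inverse min-max basis problem under the weighted sum Hamming distance on minor-closed classes of matroids over a fixed finite field. The tractable side rests on a deterministic algorithm for minimum circuits and cocircuits, which settles the girth conjecture of Geelen, Gerards and Whittle. The algorithm needs a matrix representation, and its exponent is very large and depends on the class. We have not determined whether a deterministic algorithm can have an exponent independent of the class.

\begin{thebibliography}{99}
\bibitem{ZLLD} Z. Zhang, S. Li, H.-J. Lai, D.-Z. Du, Algorithms for the partial inverse matroid problem in which weights can only be increased, J. Global Optim. 65 (2016) 801--811.
\end{thebibliography}

\end{document}
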